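# HOW ACCURATELY CAN A SPECTRAL EMBEDDING BE ROUNDED? SHARP ERROR BOUNDS AT EVERY LEVEL OF DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for spectral clustering usually show that the target clustering has very small distortion in the projected data and then appeal to k-means. We ask what can be recovered when the distortion is $(1-\rho)K$, for $K$ clusters and an arbitrary $\rho\in(0,1)$. The worst-case accuracy of an optimal k-means clustering is exactly $(2\rho-1)_+^2$, and no deterministic method guarantees accuracy bounded away from zero when $\rho\le 1/2$. Randomization removes this barrier. For clusters of equal size, the best possible expected accuracy is $\rho^2$ whenever $1/\rho$ is an integer, and it lies between $\rho^2$ and $\frac98\rho^2$ otherwise. For clusters of arbitrary sizes, a rounding based on determinantal sampling attains $\max\{\rho^4,\rho^2/4\}$ on $N$ points in $O(NK^2)$ operations. For every $\rho$, this exceeds the worst case of exactly solved k-means.

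**Index Terms:** Spectral clustering, Rounding, Misclassification error, Minimax bounds, Determinantal sampling

## 1. INTRODUCTION

Spectral clustering replaces $N$ samples by the columns of a matrix $\hat{\mathbf V}=[\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_N]\in\mathbb R^{K\times N}$. Its rows are orthonormal, and their span contains the all-ones vector $\mathbf e$. We call any matrix with these two properties an *embedding*. A *$K$-clustering* $\mathscr C=\{\mathscr C_1,\dots,\mathscr C_K\}$ is a partition of $[N]$ into nonempty sets. Its *distortion* is

$$\mathcal D(\hat{\mathbf V},\mathscr C):=\sum_{k=1}^K\sum_{n\in\mathscr C_k}\|\hat{\mathbf v}_n-\hat{\mathbf c}_k\|_2^2,$$

where $\hat{\mathbf c}_k$ is the mean of the $k$-th cluster. The last step of spectral clustering, k-means, looks for an *optimal clustering* $\mathscr C^{\rm opt}$, that is, a minimizer of the distortion.

Liu [1] analyzes this procedure for spherical Gaussian mixtures. He observes that, because the rows of $\hat{\mathbf V}$ are orthonormal, Meilă's stability parameter [2] is just the distortion. His error bound therefore depends on the data only through the distortion of the target and the cluster sizes. The distortion can be as large as $K-1$, but the argument needs it to be at most $1/K$.

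This leaves a basic question. How much does the distortion of the target tell us over the rest of its range, and is k-means the right way to use that information?

### 1.1. Main Contributions

We determine the worst-case accuracy of optimal clusterings at every level of distortion, uniformly in $K$. We show that distortion $K/2$ is a barrier for all deterministic methods, whereas randomized methods recover a constant fraction of the labels at distortion $(1-\rho)K$ for any $\rho>0$. For clusters of equal size, our upper and lower bounds on that fraction agree at $\rho=\frac12,\frac13,\dots$. We also give a fast rounding that is optimal up to an absolute constant for all cluster sizes.

### 1.2. Notations

We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The unit-norm indicator vector of a nonempty set $T$ is $\mathbf h_T$. For a clustering $\mathscr C$, put

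$$\bar{\mathbf H}=[\mathbf h_{\mathscr C_1},\dots,\mathbf h_{\mathscr C_K}],\qquad \mathbf Q=\bar{\mathbf H}\bar{\mathbf H}^T,\qquad \mathbf P=\hat{\mathbf V}^T\hat{\mathbf V}.$$

Both $\mathbf P$ and $\mathbf Q$ are projections of rank $K$, and $\mathbf P_A$ denotes a principal submatrix. Primes refer to a second clustering $\mathscr C'$. The largest and smallest values of $|\mathscr C_k|/N$ are $p_{\max}$ and $p_{\min}$. The clustering is *balanced* if they are equal.

## 2. RELATED WORK

### 2.1. Spectral Clustering and Its Rounding Step

In [1], the similarities are $a_{ij}=\exp(-\phi\|\mathbf v_i-\mathbf v_j\|_2^2)$, and $\hat{\mathbf V}$ consists of the bottom $K$ eigenvectors of the Laplacian $\mathbf L=\mathbf D-\mathbf A$, where $\mathbf D$ is the degree matrix. The distortion measures a distance between projections [3]:

$$\mathcal D(\hat{\mathbf V},\mathscr C)=\|\hat{\mathbf V}-\hat{\mathbf V}\mathbf Q\|_{\rm F}^2=K-\operatorname{tr}(\mathbf{PQ}).$$

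We define the *fit* of $\mathscr C$ as

$$\operatorname{fit}(\mathscr C):=1-\frac{\mathcal D(\hat{\mathbf V},\mathscr C)}{K}=\frac{\operatorname{tr}(\mathbf{PQ})}{K}.\tag{1}$$

The recovery guarantees known to us require a fit close to one. For balanced clusters, the k-means lemma of Lei and Rinaldo [4] needs distortion below an absolute constant.

In the line of work begun by Peng, Sun and Zanetti [5], a gap parameter $\Upsilon$ ensures a fit of at least $1-1/\Upsilon$. Macgregor and Sun [6] obtain a condition free of $K$. For a k-means algorithm with approximation ratio APT and nearly equal cluster volumes, they assume $\Upsilon\ge2176(1+{\rm APT})$ and bound the relative error by $2176(1+{\rm APT})/\Upsilon$.

There are also alternatives to k-means. Sinop [7] recovers clusters of arbitrary sizes with relative error $O(\|\mathbf P-\mathbf Q\|_2)$. His bound controls every cluster, whereas ours control the average, but it says nothing unless this norm is small. Zha et al. [8] and Damle, Minden and Ying [9] choose one representative per cluster by pivoted QR, and the analysis in [9] assumes $\|\mathbf P-\mathbf Q\|_2<2^{-K}/\sqrt N$. Our fast rounding uses a random version of their choice of representatives and a different assignment rule.

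### 2.2. Distortion and the ME Distance

**Definition 1** *A* labeling *is a partition of $[N]$ into $K$ possibly empty sets. The* accuracy *of a labeling $\mathscr C'$ for a target clustering $\mathscr C$ is*

$$\operatorname{Acc}(\mathscr C,\mathscr C'):=\max_\pi\frac1K\sum_{k=1}^K\frac{|\mathscr C_k\cap\mathscr C'_{\pi(k)}|}{|\mathscr C_k|},$$

*where $\pi$ ranges over the permutations of $[K]$. A* rounding *maps each embedding to a labeling, possibly at random.*

The misclassification error (ME) distance ${\rm d_{ME}}$ is the fraction of points that are mislabeled under the best permutation. Hence

$${\rm d_{ME}}(\mathscr C,\mathscr C')\le Kp_{\max}\bigl(1-\operatorname{Acc}(\mathscr C,\mathscr C')\bigr),\tag{2}$$

and ${\rm d_{ME}}=1-\operatorname{Acc}$ for balanced targets.

Let $\delta=\mathcal D(\hat{\mathbf V},\mathscr C)$ and $\tau(\delta)=2\delta(1-\delta/(K-1))$. Lemma 1 of [1], attributed there to [2], asserts that ${\rm d_{ME}}(\mathscr C,\mathscr C^{\rm opt})\le p_{\max}\tau(\delta)$ whenever $\delta\le(K-1)/2$ and $\tau(\delta)\le p_{\min}$.

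As stated, this is not quite correct. Take the embedding with rows $\mathbf e^T/\sqrt5$ and $(-1,-1,0,1,1)/2$. Both $\{\{1,2\},\{3,4,5\}\}$ and its mirror image are optimal, with $\delta=1/6$ and $\tau(\delta)=5/18<2/5$. Their ME distance is $1/5$, while $p_{\max}\tau(\delta)=1/6$. Remark 1 gives a valid replacement with no condition on $p_{\min}$.

### 2.3. Determinantal Sampling

We use the following standard facts [10, 11].

**Lemma 1** *The numbers $\det\mathbf P_S$, for $|S|=K$, form a probability distribution, which can be sampled with $O(NK^2)$ arithmetic operations. A sample $S_0$ satisfies*

$$\mathbb P(A\subseteq S_0)=\det\mathbf P_A,\qquad \mathbb P(A\cap S_0=\emptyset)=\det(\mathbf I-\mathbf P_A)\qquad\text{for all }A\subseteq[N].$$

## 3. THE MAIN THEOREM

Since $\mathbf{Pe}=\mathbf e$, we have $P_{nn}\ge1/N$. Let $c_{ns}=P_{ns}/\sqrt{P_{nn}P_{ss}}$ be the cosine of the angle between $\hat{\mathbf v}_n$ and $\hat{\mathbf v}_s$. The *determinantal rounding* with rate $q\in(0,1]$ has three steps.

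1. Draw $S_0$ as in Lemma 1.
2. Keep each element of $S_0$ independently with probability $q$. The survivors form the set $S$ of *seeds*, and each seed receives its own label.
3. Give each point $n$ the label of a seed $s\in S$ chosen with probability proportional to $c_{ns}^2$. If no seed has positive weight, use any label.

The total cost is $O(NK^2)$ operations.

Let $\psi$ be the piecewise linear function on $(0,1]$ that interpolates the values $\psi(1/J)=1/J^2$, $J=1,2,\dots$. In the theorem below, the target is fixed and expectations refer to the randomness of the rounding.

**Theorem 2** *Fix $\rho\in(0,1)$. The following hold for all $K$ and $N$, every embedding, and every target $\mathscr C$ with $\operatorname{fit}(\mathscr C)\ge\rho$.*

*(a) Every optimal clustering has accuracy at least $(2\rho-1)_+^2$.*

*(b) There is a rounding, depending only on $\rho$, whose expected accuracy is at least $\rho^2$ whenever $\mathscr C$ is balanced. There is also one whose expected accuracy is at least $\rho^2/2$ for arbitrary cluster sizes.*

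*(c) The determinantal rounding has expected accuracy at least $\rho^4$ if $q=1$, and at least $\rho^2/4$ if $q=\rho$.*

*Conversely, for every $\epsilon>0$, each of the following holds for suitable embeddings with arbitrarily large $K$.*

*(d) For some balanced target of fit at least $\rho$, every optimal clustering has accuracy at most $(2\rho-1)_+^2+\epsilon$.*

*(e) Every deterministic rounding has accuracy at most $\epsilon$ for some target of fit at least $1/2$.*

*(f) Every rounding has expected accuracy at most $\psi(\rho)+\epsilon$ for some balanced target of fit at least $\rho$.*

*For any given $\phi>0$, the embeddings in (d)–(f) arise from Gaussian-kernel Laplacians of Euclidean data sets. Parts (e) and (f) remain true for methods that see the whole data set.*

**Remark 1** *By (a) and (2), any target with distortion $\delta\le K/2$ satisfies*

$${\rm d_{ME}}(\mathscr C,\mathscr C^{\rm opt})\le4p_{\max}\,\delta\,(1-\delta/K).\tag{3}$$

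*By (d), this is asymptotically attained at every fixed value of $\delta/K\in(0,1/2]$. For balanced targets, (b) gives expected error at most $2\delta/K$. So when $\delta/K$ is a small constant, exact k-means makes about twice as many errors as this rounding in the worst case.*

**Remark 2** *On $[\frac1{J+1},\frac1J]$, the maximum of $\psi(\rho)/\rho^2$ is $1+\frac1{4J(J+1)}\le\frac98$. Thus (b) and (f) determine the minimax accuracy for balanced targets exactly when $1/\rho$ is an integer, and up to a factor $1+O(\rho^2)$ in general. We do not determine its exact value at other $\rho$. The roundings in (b) are not claimed to be efficient.*

## 4. PROOF OF THE MAIN THEOREM

We first compare two clusterings, then analyze the determinantal rounding on a single cluster, and then construct the extremal embeddings.

### 4.1. Bounding the Accuracy by Subspace Overlap

Inequality (4) below applies Birkhoff's theorem to the squared entries of an orthogonal matrix, a device of Hoffman and Wielandt [12]. The balanced case of (5) is the Marcus–Ree inequality [13].

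**Lemma 3** *For any embedding and any two $K$-clusterings,*

$$\sqrt{\operatorname{Acc}(\mathscr C,\mathscr C')}\ge\operatorname{fit}(\mathscr C)+\operatorname{fit}(\mathscr C')-1,\tag{4}$$

$$\operatorname{Acc}(\mathscr C,\mathscr C')+\operatorname{Acc}(\mathscr C',\mathscr C)\ge\operatorname{tr}(\mathbf{QQ}')/K.\tag{5}$$

*If both clusterings are balanced, the right side of (5) can be doubled.*

**Proof** Put

$$r_{kj}=\frac{|\mathscr C_k\cap\mathscr C'_j|}{|\mathscr C_k|},\qquad r'_{kj}=\frac{|\mathscr C_k\cap\mathscr C'_j|}{|\mathscr C'_j|}.$$

Then $\sum_jr_{kj}=1$ and $\sum_kr'_{kj}=1$, and $\mathbf M=\bar{\mathbf H}^T\bar{\mathbf H}'$ has entries $\sqrt{r_{kj}r'_{kj}}$. A nonnegative matrix $(w_{kj})$ with row and column sums at most one is dominated by a convex combination of permutation matrices. For any such matrix,

$$\sum_{k,j}w_{kj}r_{kj}\le K\operatorname{Acc}(\mathscr C,\mathscr C'),\qquad\sum_{k,j}w_{kj}r'_{kj}\le K\operatorname{Acc}(\mathscr C',\mathscr C).\tag{6}$$

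Choose an orthogonal matrix $(o_{kj})$ with $\|\mathbf M\|_*=\sum M_{kj}o_{kj}$. By Cauchy–Schwarz and (6) with $w_{kj}=o_{kj}^2$,

$$\|\mathbf M\|_*^2\le\Bigl(\sum_{k,j}r'_{kj}\Bigr)\Bigl(\sum_{k,j}r_{kj}o_{kj}^2\Bigr)\le K^2\operatorname{Acc}(\mathscr C,\mathscr C').$$

The matrix $\mathbf Q+\mathbf Q'$ has the same nonzero eigenvalues as the Gram matrix of $[\bar{\mathbf H},\bar{\mathbf H}']$. The eigenvalues of that Gram matrix are $1\pm\sigma_k(\mathbf M)$, where $\sigma_k$ denotes a singular value. Ky Fan's maximum principle gives $\operatorname{tr}(\mathbf P(\mathbf Q+\mathbf Q'))\le K+\|\mathbf M\|_*$, and (4) follows.

For (5), add the two inequalities in (6) with $w_{kj}=\min\{r_{kj},r'_{kj}\}$. We have $w_{kj}(r_{kj}+r'_{kj})\ge M_{kj}^2$ and $\|\mathbf M\|_{\rm F}^2=\operatorname{tr}(\mathbf{QQ}')$. If both clusterings are balanced, then $r_{kj}=r'_{kj}$, so $w_{kj}(r_{kj}+r'_{kj})=2M_{kj}^2$. ∎

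### 4.2. The Determinantal Rounding on One Cluster

Fix a nonempty set $T\subseteq[N]$ and write

$$\mathbf h=\mathbf h_T,\qquad y=\mathbf h^T\mathbf{Ph}>0,\qquad \ell=\operatorname{tr}\mathbf P_T.$$

Let $W_n=\sum_{s\in S}c_{ns}^2$. Given $S$, the expected fraction of $T$ that receives the label of the seed $s$ is at least

$$R_s=\sum_{n\in T}h_n^2\,\frac{c_{ns}^2}{W_n},$$

where terms with $c_{ns}=0$ are read as zero. Put $R(T)=\max_{s\in S\cap T}R_s$, with an empty maximum equal to zero.

**Lemma 4** *For every rate $q$,*

$$\mathbb E[R(T)]\ge\frac{q\,y^3}{(y+q\ell)^2}.\tag{7}$$

*For $q=1$ we also have*

$$\mathbb E[R(T)]\ge y^4/\ell^2.\tag{8}$$

**Proof** The identity $\mathbf P^2=\mathbf P$ gives

$$\sum_{t=1}^NP_{tt}c_{nt}^2=1\qquad\text{for every }n.\tag{9}$$

*Proof of (7).* By Lemma 1, $\mathbb P(s\in S)=qP_{ss}$, and $\mathbb P(t\in S\mid s\in S)\le qP_{tt}$ for $t\ne s$. Let $Z=|S\cap T|$. For $s\in T$, it follows that

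$$\mathbb E[Z\mid s\in S]\le1+q\ell,\qquad\mathbb E[W_n\mid s\in S]\le c_{ns}^2+q\le|c_{ns}|+q.$$

A maximum is at least an average, so $R(T)\ge\sum_{s\in S\cap T}R_s/Z$. The function $(z,w)\mapsto1/(zw)$ is convex on the positive quadrant. Jensen's inequality, conditionally on $s\in S$, therefore yields

$$\mathbb E[R(T)]\ge\frac q{1+q\ell}\sum_{n,s\in T}h_n^2P_{ss}\frac{c_{ns}^2}{|c_{ns}|+q}.\tag{10}$$

Put $\omega_{ns}=h_nh_s\sqrt{P_{nn}P_{ss}}$. Since $c_{ns}$ is symmetric and $h_n^2P_{ss}+h_s^2P_{nn}\ge2\omega_{ns}$, we may replace $h_n^2P_{ss}$ by $\omega_{ns}$ in (10). Cauchy–Schwarz gives $\sum\omega_{ns}\le\ell$. Also

$$y':=\sum\omega_{ns}|c_{ns}|\ge\sum h_nh_sP_{ns}=y.$$

A second application of Cauchy–Schwarz gives

$$\sum_{n,s\in T}\omega_{ns}\frac{c_{ns}^2}{|c_{ns}|+q}\ge\frac{y'^2}{y'+q\ell}\ge\frac{y^2}{y+q\ell}.$$

Finally, $y\le1$ implies $1+q\ell\le(y+q\ell)/y$. This proves (7).

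*Proof of (8).* Let $b_s=|(\mathbf{Ph})_s|/\sqrt{P_{ss}}$ and $W=\sum_{n\in T}P_{nn}W_n$. For $s\in S$, Cauchy–Schwarz gives

$$b_s^2=\Bigl(\sum_{n\in T}h_n\sqrt{P_{nn}}\,c_{ns}\Bigr)^2\le R_sW.$$

By (9), $\mathbb E[W]=\ell$. Hence $b=\max_{s\in S\cap T}b_s$ satisfies

$$(\mathbb E[b])^2\le\ell\,\mathbb E[R(T)].\tag{11}$$

The unit vector $\mathbf u=\mathbf{Ph}/\sqrt y$ lies in the range of $\mathbf P$, so $\mathbf P\succeq\mathbf{uu}^T$. For every nonempty $A\subseteq T$, Lemma 1 gives

$$\mathbb P(S\cap A\ne\emptyset)=1-\det(\mathbf I-\mathbf P_A)\ge\|\mathbf P_A\|_2\ge\sum_{s\in A}u_s^2.$$

This is a simple case of Lyons's stochastic domination [10]. Apply it to $A=\{s\in T:b_s>x\}$ and integrate over $x>0$. With Hölder's inequality we obtain

$$\mathbb E[b]\ge\sum_{s\in T}u_s^2b_s=\sqrt y\sum_{s\in T}\frac{|u_s|^3}{\sqrt{P_{ss}}}\ge\sqrt{\frac y\ell}\Bigl(\sum_{s\in T}u_s^2\Bigr)^{3/2}.$$

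Since $\sum_{s\in T}u_s^2\ge(\mathbf u^T\mathbf h)^2=y$, we have $\mathbb E[b]\ge y^2/\sqrt\ell$. Substituting into (11) proves (8). ∎

### 4.3. Extremal Embeddings

We specify an embedding by its row space. In the first construction, k-means keeps only a core of each cluster and collects the remaining points in a few large clusters.

**Lemma 5** *Statement (d) holds.*

**Proof** Choose a rational $a\in(0,1)$ with $(2\rho-1)_+^2<a<(2\rho-1)_+^2+\epsilon$, where we may assume $\epsilon<1$. Write $a=\cos^2\gamma$ with $0<\gamma<\pi/2$. Since $\cos^2(\gamma/2)=(1+\sqrt a)/2>\rho$, there is $\theta\in(0,\gamma/2)$ with $\cos^2(\gamma-\theta)>\rho$. Put

$$\kappa=\cos^2\theta-\cos^2(\gamma-\theta)>0.$$

Take $K$ target clusters of size $n$, with $an$ an integer. For $k<K$, choose $A_k\subset\mathscr C_k$ of size $an$ and set

$$\mathbf u_k=\cos\theta\;\mathbf h_{A_k}+\sin\theta\;\mathbf h_{\mathscr C_k\setminus A_k}.$$

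The row space is spanned by $\mathbf e,\mathbf u_1,\dots,\mathbf u_{K-1}$. It has dimension $K$ because every $\mathbf u_k$ vanishes on $\mathscr C_K$. Since $\mathbf u_k^T\mathbf h_{\mathscr C_k}=\cos(\gamma-\theta)$, the target has fit at least $\rho$ when $K$ is large.

Let $\mathbf P_0=\sum_{k<K}\mathbf u_k\mathbf u_k^T$, so that $\mathbf P-\mathbf P_0$ is a projection of rank one. The clustering formed by $A_1,\dots,A_{K-1}$ and the set of remaining points has $\operatorname{tr}(\mathbf{PQ}')\ge(K-1)\cos^2\theta$. Every optimal clustering therefore satisfies

$$\sum_{T\in\mathscr C^{\rm opt}}\bigl(\cos^2\theta-\mathbf h_T^T\mathbf P_0\mathbf h_T\bigr)\le2.\tag{12}$$

Suppose $T$ contains fractions $\alpha_k$ of $A_k$ and $\beta_k$ of $\mathscr C_k\setminus A_k$. Then

$$\mathbf h_T^T\mathbf P_0\mathbf h_T=\sum_{k<K}\frac{|T\cap\mathscr C_k|}{|T|}f(\alpha_k,\beta_k),\qquad f(\alpha,\beta)=\frac{(\alpha\cos\gamma\cos\theta+\beta\sin\gamma\sin\theta)^2}{\alpha\cos^2\gamma+\beta\sin^2\gamma},$$

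with $f(0,0)=0$. The function $f$ is convex on $[0,1]^2$. Its other corner values satisfy $f(1,0)=\cos^2\theta$ and $f(0,1)=\sin^2\theta\le f(1,1)=\cos^2(\gamma-\theta)$. Hence

$$f(\alpha,\beta)\le\cos^2\theta-\kappa\beta.$$

In particular, every term of (12) is nonnegative.

Now suppose that $|T|\le n/\epsilon$ and $|T\cap\mathscr C_k|\ge(a+\epsilon)n$ for some $k<K$. Then $\beta_k\ge\epsilon$ and $|T\cap\mathscr C_k|/|T|\ge\epsilon^2$, so $T$ contributes at least $\kappa\epsilon^3$ to (12). There are at most $2/(\kappa\epsilon^3)$ such clusters, and at most $\epsilon K$ clusters have more than $n/\epsilon$ points. Allowing one further unit for $\mathscr C_K$, we get

$$\operatorname{Acc}(\mathscr C,\mathscr C^{\rm opt})\le a+2\epsilon+\frac{1+2/(\kappa\epsilon^3)}K.$$

Take $K$ large and rescale $\epsilon$. ∎

In the second construction, almost every point belongs equally well to two clusters.

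**Lemma 6** *Statement (e) holds.*

**Proof** Index the points by the pairs $(i,i')\in[K]^2$. Let the row space be spanned by the vectors

$$u_k(i,i')=\mathbf 1\{i=k\}+\mathbf 1\{i'=k\},\qquad k\in[K].$$

They are linearly independent, they sum to $2\mathbf e$, and $\|\mathbf u_k\|_2^2=2K+2$.

Let $\mathscr C'$ be the output of the rounding. Call a label *heavy at $k$* if it is carried by more than $\epsilon^2K$ points that have a coordinate equal to $k$. At most $2/\epsilon^2$ labels are heavy at any given $k$. Call a label *wide* if it is heavy at more than $2/\epsilon^3$ indices. There are at most $\epsilon K$ wide labels.

Define the target by placing $(i,i')$ in $\mathscr C_i$ or $\mathscr C_{i'}$. Whenever possible, choose an index at which the label of the point is not heavy. Each $\mathscr C_k$ contains $(k,k)$. With $n_k=|\mathscr C_k|$, we have

$$\operatorname{fit}(\mathscr C)\ge\frac1K\sum_k\frac{(\mathbf u_k^T\mathbf h_{\mathscr C_k})^2}{\|\mathbf u_k\|_2^2}=\frac1K\sum_k\frac{(n_k+1)^2}{n_k(2K+2)}\ge\frac{K+2}{2K+2}>\frac12.$$

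Let $j$ be a label that is not wide. If $j$ is not heavy at $k$, then $|\mathscr C_k\cap\mathscr C'_j|\le\epsilon^2K$. If $j$ is heavy at $k$, then it is heavy at both coordinates of each point of $\mathscr C_k\cap\mathscr C'_j$. There are at most $4/\epsilon^3$ such points, which is again at most $\epsilon^2K$ for large $K$.

Finally, let $I=\{k:n_k\le\epsilon K\}$. Since $I\times I\subseteq\bigcup_{k\in I}\mathscr C_k$, we have $|I|\le\epsilon K$. In any matching of clusters to labels, at most $2\epsilon K$ pairs involve an index in $I$ or a wide label. Every other pair has $|\mathscr C_k\cap\mathscr C'_j|/n_k\le\epsilon$. Hence the accuracy is at most $3\epsilon$, and we rescale $\epsilon$. ∎

In the third construction, the embedding contains several unrelated partitions, and the target refines one of them.

**Lemma 7** *Statement (f) holds.*

**Proof** A *block* with parameters $(J,m,n)$, where $m^{J-1}$ divides $n$, has the index set $[m]^J\times[Jn/m^{J-1}]$. For $i\in[J]$ and $z\in[m]$, the *slab* $(i,z)$ consists of the points whose $i$-th coordinate is $z$. Each slab has $Jn$ points, and two slabs with different $i$ share $Jn/m$ points. Give the block any $Jm$-dimensional row space that contains all the slab indicators.

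Draw a target on the block as follows. Choose $i\in[J]$ uniformly, and split each slab $(i,z)$ uniformly at random into $J$ clusters of size $n$. The $m$ slab indicators in direction $i$ are orthogonal and lie in the ranges of both $\mathbf P$ and $\mathbf Q$. So the block contributes at least $m$ to $\operatorname{tr}(\mathbf{PQ})$.

Fix a labeling with $K\ge Jm$ labels. Let $N_j$ be the number of points of the block with label $j$, and let $x_j(i,z)$ be the fraction of the slab $(i,z)$ with that label. Bonferroni's inequality, applied to one slab in each direction, gives

$$\sum_{i=1}^J\max_zx_j(i,z)\le\frac{N_j}{Jn}+\frac{J^2}{2m}.\tag{13}$$

In a target cluster inside the slab $(i,z)$, the fraction of points with label $j$ has mean $x_j(i,z)$ and variance at most $1/n$. Each label is matched at most once, and $\sum_jN_j=Jmn$. By (13), the expected contribution of the block to $K\cdot\operatorname{Acc}$ is at most

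$$\frac1J\sum_{i=1}^J\sum_{j=1}^K\max_zx_j(i,z)+\frac{K^2}{\sqrt n}\le\frac mJ+\frac{KJ}{2m}+\frac{K^2}{\sqrt n}.\tag{14}$$

Now choose $J$ with $\frac1{J+1}\le\rho<\frac1J$, and a rational $t\in(0,1)$ such that

$$\frac tJ+\frac{1-t}{J+1}\ge\rho,\qquad\frac t{J^2}+\frac{1-t}{(J+1)^2}\le\psi(\rho)+\frac\epsilon2.$$

Take the disjoint union of two blocks with parameters $(J,\,tK/J,\,n)$ and $(J+1,\,(1-t)K/(J+1),\,n)$, choosing $K$ and $n$ to meet the divisibility conditions. Use the direct sum of their row spaces, which has dimension $K$ and contains $\mathbf e$.

The random target is always balanced and has fit at least $\rho$. By (14), every labeling has mean accuracy at most

$$\psi(\rho)+\frac\epsilon2+O_{J,t}(1/K)+\frac{2K}{\sqrt n}.$$

Take $K$ large and then $n$ large. Averaging over the randomness of the rounding shows that some fixed target has expected accuracy at most $\psi(\rho)+\epsilon$. ∎

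**Lemma 8** *For every embedding and every $\phi>0$, there is a Euclidean data set, depending only on $\mathbf P$ and $\phi$, whose Gaussian-kernel Laplacian has the range of $\mathbf P$ as its bottom $K$-dimensional eigenspace.*

**Proof** For small $x>0$, put $a_{ij}=(1+xP_{ij})/2$ for $i\ne j$ and $a_{ii}=1$. Let $\Delta_{ij}=-\phi^{-1}\log a_{ij}$. At $x=0$ the matrix $\boldsymbol\Delta$ is negative definite on $\mathbf e^\perp$, so it remains so for small $x$. By Schoenberg's criterion [14], a symmetric matrix with zero diagonal and this property is a matrix of squared Euclidean distances. Since $\mathbf{Pe}=\mathbf e$, the resulting Laplacian is

$$\mathbf L=\tfrac12(N\mathbf I-\mathbf{ee}^T)+\tfrac x2(\mathbf I-\mathbf P).$$

Its eigenvalues are at most $N/2$ on the range of $\mathbf P$ and equal $(N+x)/2$ on the orthogonal complement. ∎

### 4.4. Proof of the Main Theorem

**Proof of Theorem 2** Part (a) follows from (4), because $\operatorname{fit}(\mathscr C^{\rm opt})\ge\operatorname{fit}(\mathscr C)\ge\rho$.

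For (b), let $\mathcal F$ be the finite set of balanced clusterings of fit at least $\rho$. We answer a prior with an independent draw from the same prior, as in the nearest-neighbor bound of Cover and Hart [15]. Let $\mathscr C$ and $\mathscr C'$ be independent with any common distribution on $\mathcal F$. Then

$$\mathbb E[\operatorname{tr}(\mathbf{QQ}')]=\|\mathbb E[\mathbf Q]\|_{\rm F}^2\ge\frac{\bigl(\operatorname{tr}(\mathbf P\,\mathbb E[\mathbf Q])\bigr)^2}{\|\mathbf P\|_{\rm F}^2}\ge K\rho^2.$$

By Lemma 3 and symmetry, $\mathbb E[\operatorname{Acc}(\mathscr C,\mathscr C')]\ge\rho^2$. So every distribution of targets admits a response with mean accuracy at least $\rho^2$. By von Neumann's minimax theorem, a single distribution of outputs achieves $\rho^2$ against every member of $\mathcal F$. It depends only on $\hat{\mathbf V}$ and $\rho$. If $\mathcal F$ also includes the unbalanced clusterings, the same argument with (5) gives $\rho^2/2$.

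For (c), condition on $S$ and match each target cluster that contains a seed to the label of its best seed. These labels are distinct, so

$$\mathbb E[\operatorname{Acc}]\ge\frac1K\sum_k\mathbb E[R(\mathscr C_k)].$$

Let $y_k$ and $\ell_k$ be the quantities of Section 4.2 for $T=\mathscr C_k$. Their averages over $k$ are $\bar y=\operatorname{fit}(\mathscr C)\ge\rho$ and $1$, respectively. For $q=1$, (8) and two applications of Cauchy–Schwarz give

$$\mathbb E[\operatorname{Acc}]\ge\frac1K\sum_k\frac{y_k^4}{\ell_k^2}\ge\Bigl(\frac1K\sum_k\frac{y_k^2}{\ell_k}\Bigr)^2\ge\bar y^4\ge\rho^4.$$

For $q=\rho$, (7) and Hölder's inequality give

$$\mathbb E[\operatorname{Acc}]\ge\frac\rho K\sum_k\frac{y_k^3}{(y_k+\rho\ell_k)^2}\ge\frac{\rho\,\bar y^3}{(\bar y+\rho)^2}\ge\frac{\rho^2}4.$$

Parts (d)–(f) are Lemmas 5–7. The last assertion follows from Lemma 8, since the data set constructed there is the same for all targets. ∎

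## 5. EXTENSIONS

**Gaussian mixtures.** Let $\mathbf E$ be the difference between the empirical and reference Laplacians of [1], and let $\eta>0$ be the gap defined in Lemma 5 there. That lemma gives $\mathcal D(\hat{\mathbf V},\mathscr C)\le(K-1)\|\mathbf E\|_2^2/\eta^2$. Theorem 2 therefore applies with $\rho=1-\|\mathbf E\|_2^2/\eta^2$ as soon as $\|\mathbf E\|_2<\eta$. The rounding step of [1] requires $\|\mathbf E\|_2/\eta=O(\sqrt{p_{\min}/K})$.

**Normalized Laplacians.** The proofs of (4) and of Lemma 4 are unchanged if points are weighted by their degrees. Cardinalities become volumes, and $\mathbf h_T$ has entries $\sqrt{d_{nn}/\operatorname{vol}(T)}$ on $T$.

Let $\mathbf P$ project onto the bottom $K$ eigenvectors of $\mathbf L_{\rm sym}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$, and let $\lambda>0$ be the next eigenvalue. Let $\Upsilon$ be $\lambda$ divided by the average conductance of the target clusters. The conductance of $T$ is $\mathbf h_T^T\mathbf L_{\rm sym}\mathbf h_T$, and $\mathbf L_{\rm sym}\succeq\lambda(\mathbf I-\mathbf P)$. So the fit is at least $1-1/\Upsilon$, as in [5, 6].

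For every $\Upsilon>1$ and arbitrary volumes, the determinantal rounding with a suitable rate thus has expected accuracy at least

$$\max\bigl\{(1-1/\Upsilon)^4,\ \tfrac14(1-1/\Upsilon)^2\bigr\}.$$

The threshold $1$ cannot be lowered, since every balanced clustering of a complete graph has $\Upsilon=K/(K-1)$.

For approximate weighted k-means, (4) gives $1-\operatorname{Acc}\le2(1+{\rm APT})/\Upsilon$. Suppose no cluster has more than twice the average volume. Then the symmetric differences between matched clusters have total volume at most $8(1+{\rm APT})\operatorname{vol}([N])/\Upsilon$. This replaces the constant $2176$ of [6] by $8$ and removes the condition on $\Upsilon$.

**General data.** Inequality (3) also holds in the original setting of [2]. Let $\mathbf S$ be the Gram matrix of any centered data set $\mathbf V$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_{K-1}>\lambda_K$. Let $\mathbf P$ project onto the span of $\mathbf e$ and the top $K-1$ eigenvectors. Since $\mathbf{Qe}=\mathbf e$,

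$$\mathcal D(\mathbf V,\mathscr C)-\sum_{k\ge K}\lambda_k=\operatorname{tr}\bigl(\mathbf{SP}(\mathbf I-\mathbf Q)\bigr)-\operatorname{tr}\bigl(\mathbf S(\mathbf I-\mathbf P)\mathbf Q\bigr)\ge(\lambda_{K-1}-\lambda_K)\bigl(K-\operatorname{tr}(\mathbf{PQ})\bigr).$$

Let $\delta$ be the left side divided by $\lambda_{K-1}-\lambda_K$. Both $\mathscr C$ and any optimal clustering of $\mathbf V$ then have fit at least $1-\delta/K$. By (2) and (4), inequality (3) holds whenever $\delta\le K/2$.

## 6. REFERENCES

[1] Z. Liu, "Error bounds for spectral clustering over samples from spherical Gaussian mixture models," in *ICASSP*, 2019.

[2] M. Meilă, "The uniqueness of a good optimum for k-means," in *ICML*, 2006, pp. 625–632.

[3] F. R. Bach and M. I. Jordan, "Learning spectral clustering, with application to speech separation," *J. Mach. Learn. Res.*, vol. 7, 2006.

[4] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Stat.*, vol. 43, no. 1, pp. 215–237, 2015.

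[5] R. Peng, H. Sun, and L. Zanetti, "Partitioning well-clustered graphs: Spectral clustering works!," arXiv:1411.2021.

[6] P. Macgregor and H. Sun, "A tighter analysis of spectral clustering, and beyond," in *ICML*, 2022, arXiv:2208.01724.

[7] A. K. Sinop, "How to round subspaces: A new spectral clustering algorithm," in *SODA*, 2016, arXiv:1503.00827.

[8] H. Zha, X. He, C. Ding, M. Gu, and H. D. Simon, "Spectral relaxation for k-means clustering," in *NIPS*, 2001.

[9] A. Damle, V. Minden, and L. Ying, "Robust and efficient multi-way spectral clustering," arXiv:1609.08251.

[10] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, pp. 167–212, 2003.

[11] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surv.*, vol. 3, pp. 206–229, 2006.

[12] A. J. Hoffman and H. W. Wielandt, "The variation of the spectrum of a normal matrix," *Duke Math. J.*, vol. 20, pp. 37–39, 1953.

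[13] M. Marcus and R. Ree, "Diagonals of doubly stochastic matrices," *Quart. J. Math.*, vol. 10, pp. 296–302, 1959.

[14] I. J. Schoenberg, "Remarks to Maurice Fréchet's article 'Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert'," *Ann. Math.*, vol. 36, pp. 724–732, 1935.

[15] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, no. 1, pp. 21–27, 1967.
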